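\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\def\T{^{\rm T}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\square$\medskip}

\begin{document}

\title{\bf State Reconstruction of Time-varying Multi-agent Systems without Knowledge of the Edge Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The initial state of an undirected, jointly connected consensus network can be recovered from the signals on its active edges, up to the network average, when the edge weights are known. We show that it is enough to know which edges are active, and we determine the worst-case cost of not knowing the bounded weights. No dwell time is assumed. For noise of amplitude $\epsilon$ and unrestricted initial states, the minimax error is exactly $(N-1)\epsilon/2$ at every node of every connected graph of available links on $N$ nodes. Knowing the weights lowers this value if and only if no Hamiltonian path starts at that node. For noise of energy $\eta^2$ and initial states of bounded spread, we find the minimax error up to absolute constants. As $\eta\to0$ it has order $N^{2/3}\eta^{2/3}$ without the weights and $N^{1/2}\eta$ with them. The lower bounds assume a mild condition on the length of the observation window. One explicit family of linear estimators gives the weight-free upper bounds, and it also applies to signed, nonlinear and weight-balanced couplings.
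\end{abstract}

\section{Introduction}
\subsection{Motivation}

Anderson, Shi and Trumpf \cite{AST} analyzed continuous-time consensus over undirected switching graphs through uniform complete observability. Their Theorem 2 states that, under joint connectivity, the node states can be uniformly recovered, up to the network average, from the differences $x_j(t)-x_i(t)$ along the active edges. It assumes that all the edge weights are known at all times. The weights enter the state transition matrix, and through it the reconstruction formula.

A sensor on a link reports that the link is active and measures the difference across it, but it need not report the strength of the coupling. We therefore ask whether the weights are needed, and how much accuracy is lost without them.

For exact data and finitely many switches there is an elementary answer. Each connected component conserves the sum of its states, so the edge signals determine the increment of every state between two switches. These increments carry all the measurements back to the initial time. With noise, however, each increment brings a new error, and the resulting bound grows with the number of switches. Joint connectivity does not limit that number. In this paper we show that the errors need not accumulate, and we find the best bounds that hold uniformly over the switching.

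\subsection{The Model}

Let $\mathbf V=\{1,\dots,N\}$ with $N\ge2$. On a window $[0,T]$ the node states obey
\begin{align}\label{sys}
\dot x_i(t)=\sum_{j=1}^N a_{ij}(t)\big(x_j(t)-x_i(t)\big),\qquad i\in\mathbf V.
\end{align}
Solutions are absolutely continuous, and relations involving derivatives, weights or noise are understood for almost every $t$. Fix $A^\ast,\delta>0$.

\begin{definition}
The weights are \emph{admissible} if they are measurable, $0\le a_{ij}=a_{ji}\le A^\ast$, and the pairs $\{i,j\}$ with $\int_0^Ta_{ij}(t)dt\ge\delta$ form a connected graph on $\mathbf V$.
\end{definition}

This is the joint $(\delta,T)$-connectivity of \cite{AST} on one window. The set of active edges is $\mathbf E_t=\{\{i,j\}:a_{ij}(t)\neq0\}$. We call $\{\mathbf E_t\}$ \emph{$\tau$-connected} if the edges that are active for a total time of at least $\tau>0$ form a connected graph on $\mathbf V$. Admissible weights have this property with $\tau=\delta/A^\ast$.

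For $i<j$, let $\mathbf b_{ij}\in\mathbb R^N$ have entry $-1$ at $i$, entry $1$ at $j$, and zeros elsewhere. Let $B_t$ be the matrix whose column $\{i,j\}$ is $\mathbf b_{ij}$ if $\{i,j\}\in\mathbf E_t$ and zero otherwise. All edge-indexed signals are set to zero on inactive edges. The system (\ref{sys}) and the measured edge signals then take the form
\begin{align}\label{flow}
\dot x=B_tf(t),\qquad z(t)=B_t\T x(t)+n(t),
\end{align}
where $f_{ij}=-a_{ij}(x_j-x_i)$ is the flow on an edge and $n$ is square integrable noise. Write $\osc x=\max_ix_i-\min_ix_i$. For admissible weights $\osc x(t)$ is non-increasing, so $|f_{ij}|\le A^\ast\osc x(0)$.

The average $x_{\rm ave}$ is constant along (\ref{flow}) and does not affect $z$. We wish to estimate $y(0)$, where $y(t)=x(t)-x_{\rm ave}\one\in\one^\perp$.

\begin{definition}
A \emph{blind} estimator of $y(0)$ is a function of $(\mathbf E_t,z(t))_{t\in[0,T]}$. An \emph{informed} estimator may also use the weights on $[0,T]$. Both may depend on the constants of the problem.
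\end{definition}

Errors will be described by the \emph{permutohedron} $P\subset\one^\perp$. This is the convex hull of all coordinate permutations of the vector $\pi$ with entries $\pi_k=(N+1)/2-k$. Every $p\in P$ satisfies $\|p\|_\infty\le(N-1)/2$.

Our lower bounds use the following assumption. It says that connectivity can be achieved in a quarter of the window.

\medskip
\noindent{\bf Window Assumption.} $A^\ast T\ge4\delta$.

\subsection{Main Results}

Fix a gain $\kappa>0$, and let $\Psi(t,s)$ be the state transition matrix of $\dot\xi=-\kappa B_tB_t\T\xi$. This is the consensus system in which every active edge has weight $\kappa$. Put $W=I-\Psi(T,0)\T\Psi(T,0)$, with pseudo-inverse $W^\dagger$, and define the linear blind estimator
\begin{align}\label{est}
\hat y_\kappa=\kappa W^\dagger\int_0^T\Big(\Psi(t,0)\T+\Psi(T,0)\T\Psi(T,t)\Big)B_tz(t)\,dt.
\end{align}
We write $u_+=\max\{u,0\}$.

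\begin{theorem}\label{thm1}
Let $\{\mathbf E_t\}$ be $\tau$-connected, and let (\ref{flow}) hold with any measurable flows satisfying $|f_{ij}|\le F$. Suppose that $\epsilon,\eta\ge0$ satisfy
$$
\int_0^T\sum_{i<j}\big(|n_{ij}(t)|-\epsilon\big)_+^2\,dt\le\eta^2 .
$$
Then for every $\kappa>0$ we have $\hat y_\kappa-y(0)=p+q$, where
$$
p\in\Big(\epsilon+\frac F\kappa\Big)P,\qquad \|q\|_\infty\le\eta\sqrt{N\Big(\frac4\tau+32\kappa\Big)} .
$$
\end{theorem}

If $|n_{ij}|\le\epsilon$ we may take $\eta=0$, and the sequence $\hat y_1,\hat y_2,\dots$ is bounded. Let $\hat y_\infty$ be its lexicographically smallest limit point. This is a blind estimator with no parameters, and
\begin{align}\label{perm}
\hat y_\infty-y(0)\in\epsilon P .
\end{align}
In particular it is exact for noise-free data. Thus the weights can be removed from the hypotheses of \cite[Theorem 2]{AST}. The bound (\ref{perm}) does not involve $A^\ast$, $\delta$, $T$, the size of the state, or the number of switches.

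Our next result shows that (\ref{perm}) cannot be improved by restricting the available links. Let $\mathbf G$ be a connected graph on $\mathbf V$, let $v\in\mathbf V$, and let $\epsilon>0$. Define
$$
\mathcal E^{\rm blind}_\infty(\mathbf G,v)=\inf_{\hat y}\ \sup\ |\hat y_v-y_v(0)| .
$$
The infimum is over blind estimators. The supremum is over admissible weights that vanish outside $\mathbf G$, all $x(0)\in\mathbb R^N$, and all noise with $|n_{ij}|\le\epsilon$. Define $\mathcal E^{\rm inf}_\infty(\mathbf G,v)$ in the same way with informed estimators.

\begin{theorem}\label{thm2}
Under the Window Assumption, the following hold for every connected $\mathbf G$ and every node $v$.
\begin{itemize}
\item[(i)] $\mathcal E^{\rm blind}_\infty(\mathbf G,v)=(N-1)\epsilon/2$.
\item[(ii)] If $\mathbf G$ has a Hamiltonian path starting at $v$, then $\mathcal E^{\rm inf}_\infty(\mathbf G,v)=(N-1)\epsilon/2$. Otherwise $\mathcal E^{\rm inf}_\infty(\mathbf G,v)\le(N-1)\epsilon/2-\epsilon/(3N)$.
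\end{itemize}
\end{theorem}

Hence, when all links are available, the weights are of no use against noise of bounded amplitude in the worst case. Against noise of bounded energy they matter. For $R,\eta>0$ define
$$
\mathcal E_2^{\rm blind}=\inf_{\hat y}\ \sup\ \|\hat y-y(0)\|_\infty .
$$
The infimum is over blind estimators. The supremum is now over all admissible weights, all $x(0)$ with $\osc x(0)\le R$, and all noise with $\int_0^T\|n\|^2dt\le\eta^2$. Define $\mathcal E_2^{\rm inf}$ likewise. The symbol $\asymp$ means that the ratio of the two sides lies between two positive absolute constants.

\begin{theorem}\label{thm3}
Under the Window Assumption,
\begin{align}
\mathcal E_2^{\rm blind}&\asymp\min\Big\{R,\ \ \eta\sqrt{NA^\ast/\delta}+\big(N^2A^\ast R\,\eta^2\big)^{1/3}\Big\},\label{blind}\\
\mathcal E_2^{\rm inf}&\asymp\min\Big\{R,\ \ \eta\sqrt{NA^\ast/\delta}+\eta\sqrt{NA^\ast}\Big\}.\label{informed}
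\end{align}
The order (\ref{blind}) is attained either by the zero estimator or by $\hat y_\kappa$ with $\kappa=N^{1/3}(A^\ast R/\eta)^{2/3}$.
\end{theorem}

Uniform complete observability gives an error proportional to $\eta$. By Theorem \ref{thm3}, no blind estimator, linear or not, has this property uniformly over the admissible weights. The best possible modulus of stability is H\"older with exponent $2/3$.

\subsection{Generalizations}

\subsubsection{White Noise}

Suppose that each active edge reports $dZ_{ij}=(x_j-x_i)dt+\sigma\,d\mathcal W_{ij}$, where the $\mathcal W_{ij}$ are independent standard Brownian motions and $\sigma>0$.

\begin{theorem}\label{thm4}
Under the Window Assumption, consider the risk $\max_v(\mathbb E|\hat y_v-y_v(0)|^2)^{1/2}$ over admissible weights and $\osc x(0)\le R$. Its minimax value has the order (\ref{blind}) for blind estimators and the order (\ref{informed}) for informed estimators, with $\eta$ replaced by $\sigma$.
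\end{theorem}

\subsubsection{Signed, Nonlinear and Directed Networks}

The estimator (\ref{est}) does not use the law that generates the flows. Let the $a_{ij}$ now be bounded and measurable, of arbitrary sign. Call $\{i,j\}$ active when $a_{ij}(t)$ or $a_{ji}(t)$ is nonzero.

\begin{theorem}\label{thm5}
Let $\{\mathbf E_t\}$ be $\tau$-connected for some $\tau>0$, and let $|n_{ij}|\le\epsilon$. Then (\ref{perm}) holds for every solution on $[0,T]$ of either of the following systems:
\begin{itemize}
\item[(a)] $\dot x_i=\sum_ja_{ij}(t)\gamma(x_j-x_i)$, with $a_{ij}=a_{ji}$ and an unknown odd continuous function $\gamma$;
\item[(b)] the system (\ref{sys}) with balanced weights, that is, $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$.
\end{itemize}
If balance is dropped in (b), blind reconstruction can be impossible, even with $N=3$, nonnegative weights and no noise.
\end{theorem}

The signed Laplacian need not be positive semi-definite here, and the network need not reach consensus.

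\subsection{Some Remarks}

The closest earlier result is \cite[Theorem 2]{AST}. Treating the flows as unknown inputs places our problem near the theory of strong observability \cite{Hautus} and its structural versions for switched systems \cite{Reed}. Those works decide whether reconstruction is possible. Distributed observers for jointly connected networks \cite{LiuHuang} estimate a plant with known dynamics, and estimation from relative measurements \cite{BH} is classically posed for constant states. We know of no earlier error bound for unknown weights that is uniform over the switching, and of no earlier minimax result for this problem.

Several of our tools are known. Formula (\ref{est}) is the fixed point of a back-and-forth observer of the kind used in \cite{AB,RTW}. Sums of the largest coordinates, which describe the faces of $P$, appear in the consensus analysis of \cite{HT}. The projection onto $P$ is a standard object in submodular optimization \cite{Bach}. Lemma \ref{lem2} adapts the sorted-gap argument of \cite{NOOT} to flows that obey no maximum principle. The lower bounds use the usual two-point method of optimal recovery \cite{Donoho}, and for $N=2$ the exponent $2/3$ is the classical one for estimating a Lipschitz function at a point. Our contribution is that switching and network size do not worsen this exponent, together with the sharp dependence on $N$ and the exact values in Theorem \ref{thm2}.

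All the minimax values are worst cases over the switching, and a particular switching signal may be much easier. A star whose edges are always active allows an error of order $\epsilon$. By Theorem \ref{thm2}, a star whose edges switch can force a blind error of order $N\epsilon$. Our estimators are centralized.

\section{Proofs of Statements}

\subsection{Proof of Theorem \ref{thm1}}

We split the error into its projection onto a multiple of $P$ and a remainder. The first lemma shows that the remainder is insensitive to exchanges between nodes whose errors are close. The second bounds it.

\begin{lemma}\label{lem1}
Let $\rho\ge0$. For $e\in\one^\perp$, let $p$ be the Euclidean projection of $e$ onto $\rho P$, and put $q=e-p$.
\begin{itemize}
\item[(i)] If $q_i>q_j$, then $e_i-e_j\ge q_i-q_j+\rho$.
\item[(ii)] If $e(t)$ is absolutely continuous, then so is $q(t)$, and for every $\phi\in C^1(\mathbb R)$,
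$$
\frac d{dt}\sum_i\phi(q_i)=\sum_i\phi'(q_i)\,\dot e_i .
$$
\end{itemize}
\end{lemma}

\begin{proof}
Write $p(S)=\sum_{i\in S}p_i$ and $h(k)=k(N-k)/2$. The $k$ largest entries of $\pi$ sum to $h(k)$. Hence every $p'\in\rho P$ satisfies $p'(S)\le\rho h(|S|)$ for all $S\subseteq\mathbf V$. Let $S_\lambda=\{i:q_i>\lambda\}$. Since $p'\perp\one$,
$$
q\T p'=\int_{\min_i q_i}^{\max_i q_i}p'(S_\lambda)\,d\lambda\le\rho\int_{\min_i q_i}^{\max_i q_i}h(|S_\lambda|)\,d\lambda .
$$
Equality holds when $p'$ is a permutation of $\rho\pi$ ordered like $q$. The projection $p$ maximizes $q\T p'$ over $\rho P$, so
\begin{align}\label{tight}
p(S_\lambda)=\rho h(|S_\lambda|)\quad\mbox{for every }\lambda .
\end{align}

(i) Take $S=S_\lambda$ with $q_j<\lambda<q_i$, and let $k=|S|$. By (\ref{tight}),
\begin{align*}
p_i&=p(S)-p(S\setminus\{i\})\ge\rho\big(h(k)-h(k-1)\big),\\
p_j&=p(S\cup\{j\})-p(S)\le\rho\big(h(k+1)-h(k)\big).
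\end{align*}
Since $2h(k)-h(k-1)-h(k+1)=1$, we obtain $p_i-p_j\ge\rho$.

(ii) The projection is Lipschitz, so $p(t)$ and $q(t)$ are absolutely continuous. Fix an interior time $t$ at which $e$ and $p$ are differentiable, and a set $S=S_\lambda$ of $q(t)$. By (\ref{tight}), the function $s\mapsto p(s)(S)$ has a maximum at $t$. Hence $\dot p(t)(S)=0$. Taking differences of such sets, we see that $\dot p(t)$ sums to zero on each set $\{i:q_i(t)=\lambda\}$. Therefore $\sum_i\phi'(q_i)\dot p_i=0$.
\end{proof}

\begin{lemma}\label{lem2}
Let $\{\mathbf E_t\}$ be $\tau$-connected on an interval $J=[0,T']$. Let $q:J\to\mathbb R^N$ be absolutely continuous, and let $u$ be an integrable edge signal. Suppose that for every $\phi\in C^1(\mathbb R)$,
\begin{align}\label{chain}
\frac d{dt}\sum_i\phi(q_i)=\sum_{\{i,j\}\in\mathbf E_t,\ i<j}u_{ij}\big(\phi'(q_j)-\phi'(q_i)\big).
\end{align}
Put $X=\int_J\|B_t\T q\|^2dt$ and $Y=\int_J\sum_{i<j}|u_{ij}|\,|q_j-q_i|\,dt$. Then
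$$
\big(\osc q(0)\big)^2\le N\Big(\frac{4X}\tau+32Y\Big).
$$
\end{lemma}

\begin{proof}
Let $I_1,\dots,I_m$, with $m<N$, be the open intervals between consecutive distinct entries of $q(0)$. Let $g_k$ be the length of $I_k$. Call $I_k$ \emph{entered} if some $q_i(t)$, $t\in J$, lies in its closed middle half.

Suppose that $I_k$ is not entered. By continuity, the set of nodes above its middle half is the same at all times, and it is a nonempty proper subset of $\mathbf V$. Some edge leaving this set is active for a total time of at least $\tau$. If an edge $\{i,j\}$ crosses the cuts of several intervals that are not entered, then $|q_j-q_i|$ is at least the sum of the corresponding $g_k/2$. So $(q_j-q_i)^2$ is at least the sum of the corresponding $g_k^2/4$. Summing over the active edges and integrating gives
$$
\sum_{I_k\ {\rm not\ entered}}g_k^2\le 4X/\tau .
$$

Suppose that $I_k$ is entered. Let $\phi_k$ be the $C^1$ function that vanishes outside $I_k$, with $\phi_k''=1$ on the two outer quarters of $I_k$ and $\phi_k''=-1$ on the middle half. Then $\phi_k\ge0$ everywhere, and $\phi_k\ge g_k^2/32$ on the middle half. The quantity $\sum_i\phi_k(q_i(t))$ starts at zero and at some time is at least $g_k^2/32$. By (\ref{chain}),
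$$
g_k^2/32\le\int_J\sum_{i<j}|u_{ij}|\,|\phi_k'(q_j)-\phi_k'(q_i)|\,dt .
$$
The intervals are disjoint and $|\phi_k''|\le1$, so $\sum_k|\phi_k'(b)-\phi_k'(a)|\le|b-a|$ for all real $a,b$. Thus
$$
\sum_{I_k\ {\rm entered}}g_k^2\le32Y .
$$
The Cauchy--Schwarz inequality applied to $\osc q(0)=\sum_kg_k$ finishes the proof.
\end{proof}

We now prove the theorem in three steps.

\medskip
\noindent{\it Step 1: the estimator is a periodic orbit.} Differentiating $\Psi(t,0)\T\Psi(t,0)$ gives
$$
W=2\kappa\int_0^T\Psi(t,0)\T B_tB_t\T\Psi(t,0)\,dt .
$$
If $\zeta\T W\zeta=0$, then $B_t\T\Psi(t,0)\zeta=0$ almost everywhere. Hence $\Psi(t,0)\zeta\equiv\zeta$ and $B_t\T\zeta=0$, and $\tau$-connectivity forces $\zeta$ to be a multiple of $\one$. Since $W\one=0$, the matrix $W$ is invertible on $\one^\perp$.

Let $r(t)=\min\{t,2T-t\}$. On $[0,2T]$ consider the observer
\begin{align}\label{obs}
\dot\xi=\kappa B_{r(t)}\big(z(r(t))-B_{r(t)}\T\xi\big),
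\end{align}
which reads the data forwards and then backwards. Because $B_tB_t\T$ is symmetric, the transition matrix of (\ref{obs}) from time $2T-t$ to time $2T$ is $\Psi(t,0)\T$ for $t\in[0,T]$. Variation of constants yields
$$
\xi(2T)=(I-W)\xi(0)+\kappa\int_0^T\Big(\Psi(T,0)\T\Psi(T,t)+\Psi(t,0)\T\Big)B_tz(t)\,dt .
$$
The integral lies in $\one^\perp$. So the solution with $\xi(0)=\hat y_\kappa$ stays in $\one^\perp$ and satisfies $\xi(2T)=\xi(0)$.

\medskip
\noindent{\it Step 2: the error equation.} Put $e(t)=\xi(t)-y(r(t))$, so that $e(0)=e(2T)=\hat y_\kappa-y(0)$. Below, $B$, $n$ and $f$ are evaluated at $r(t)$. From (\ref{flow}) and (\ref{obs}),
$$
\dot e=Bu,\qquad u=\kappa(w-B\T e),\qquad w=n-\dot r f/\kappa .
$$
Let $\rho=\epsilon+F/\kappa$ and $\beta_{ij}=(|w_{ij}|-\rho)_+$. Then $\beta_{ij}\le(|n_{ij}|-\epsilon)_+$, so $\int_0^{2T}\|\beta\|^2dt\le2\eta^2$.

Decompose $e=p+q$ as in Lemma \ref{lem1}, and put $\Delta=B\T q$. By part (ii) of that lemma, (\ref{chain}) holds. By part (i), on an active edge we have $\Delta_{ij}(e_j-e_i)\ge\Delta_{ij}^2+\rho|\Delta_{ij}|$. Therefore
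\begin{align}\label{point}
u_{ij}\Delta_{ij}\le\kappa\big(\beta_{ij}|\Delta_{ij}|-\Delta_{ij}^2\big)\le\kappa\beta_{ij}^2/4 .
\end{align}

\medskip
\noindent{\it Step 3: periodicity bounds the remainder.} Take $\phi(s)=s^2/2$ in (\ref{chain}). Since $q(0)=q(2T)$,
\begin{align}\label{zero}
\int_0^{2T}\sum_{i<j}u_{ij}\Delta_{ij}\,dt=0 .
\end{align}
Let $X$ and $Y$ be as in Lemma \ref{lem2}, with $J=[0,2T]$. The first inequality in (\ref{point}), together with (\ref{zero}) and Cauchy--Schwarz, gives $X\le\sqrt X\sqrt{2\eta^2}$. So $X\le2\eta^2$. By (\ref{zero}), the positive and negative parts of the terms $u_{ij}\Delta_{ij}$ have the same total integral. The second inequality in (\ref{point}) then gives
$$
Y=2\int_0^{2T}\sum_{i<j}(u_{ij}\Delta_{ij})_+\,dt\le\kappa\eta^2 .
$$
The graphs $\{\mathbf E_{r(t)}\}$ are $2\tau$-connected, so Lemma \ref{lem2} shows that $(\osc q(0))^2\le N\eta^2(4/\tau+32\kappa)$. Finally, $\|q(0)\|_\infty\le\osc q(0)$ because $q(0)\perp\one$, and $p(0)\in\rho P$. This proves Theorem \ref{thm1}.

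\subsection{Proof of Theorem \ref{thm2}}

All our lower bounds use the following observation. Let $x^+$ and $x^-$ be trajectories of (\ref{sys}) with the same active edges, and put $e=(x^+-x^-)/2$. The data $z=B_t\T(x^++x^-)/2$ are produced by $x^\pm$ with the noise $\mp B_t\T e$. Suppose that this noise is allowed and that $e(0)\perp\one$. Then every blind estimator errs by at least $|e_v(0)|$ at node $v$ on one of the two trajectories. If the two trajectories have the same weights, this also holds for informed estimators.

By scaling we may assume that $\epsilon=1$.

\medskip
\noindent{\it Proof of (i).} The upper bound follows from (\ref{perm}). For the lower bound, define a \emph{move} along an edge $\{i,j\}$ of $\mathbf G$ to be a passage from $e$ to $e'=e+\theta\mathbf b_{ij}$ such that
$$
|e_i-e_j|<1\quad\mbox{and}\quad|e_i'-e_j'|<1 .
$$
The value $\theta=0$ is allowed. Write $e\sim e'$ if a finite chain of moves joins $e$ to $e'$. Moves are reversible, so this is an equivalence relation. It is preserved by negation and by adding a multiple of $\one$ to both vectors. A chain is \emph{spanning} if its edges form a connected graph on all the nodes.

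\begin{lemma}\label{lem3}
Let $\mathbf G$ be a connected graph with $N\ge1$ nodes.
\begin{itemize}
\item[(i)] If $e\in\one^\perp$ is the first vector of a spanning chain, then $e\sim0$.
\item[(ii)] For every node $v$ and every $\lambda\in(0,1)$ there is $e\in\one^\perp$ with $e\sim0$ and $e_v=\lambda(N-1)/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let the chain be $e=e^0,\dots,e^K$, with edge vectors $\mathbf b_1,\dots,\mathbf b_K$. These vectors span $\one^\perp$. So every small $\zeta\in\one^\perp$ can be written as $\zeta=\sum_l\theta_l\mathbf b_l$ with small coefficients. The inequalities defining a move are strict, so for small $\zeta$ the vectors $e^m+\sum_{l>m}\theta_l\mathbf b_l$ form a chain from $e+\zeta$ to $e^K$. Thus the class of $e$ contains a neighbourhood of $e$ in $\one^\perp$.

For every $\mu\in[0,1]$, multiplying the original chain by $\mu$ gives a spanning chain that starts at $\mu e$. The class of $\mu e$ is therefore locally constant in $\mu$, and hence constant.

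(ii) We use induction on $N$. The case $N=1$ is trivial. For $N\ge2$, choose a leaf $\ell\ne v$ of a spanning tree of $\mathbf G$, and let $k$ be its neighbour in the tree. The graph $\mathbf G-\ell$ is connected. Let $e^{(v)}$ and $e^{(k)}$ be the vectors given by the induction hypothesis on $\mathbf G-\ell$ for the nodes $v$ and $k$. Define
$$
e_i=e^{(v)}_i+\lambda/2\quad(i\ne\ell),\qquad e_\ell=-\lambda(N-1)/2 .
$$
Then $e\perp\one$ and $e_v=\lambda(N-1)/2$.

By moves inside $\mathbf G-\ell$, bring all nodes other than $\ell$ to the value $\lambda/2$. Make a move with $\theta=0$ along every edge of $\mathbf G-\ell$. Then move inside $\mathbf G-\ell$ to the values $-e^{(k)}_i+\lambda/2$. Node $k$ now has the value $-\lambda(N-3)/2$, which differs from $e_\ell$ by $\lambda<1$. A move with $\theta=0$ along $\{k,\ell\}$ completes a spanning chain, and (i) gives $e\sim0$.
\end{proof}

It remains to realize such a chain as half the difference of two admissible trajectories. Take a chain $e^0,\dots,e^K=0$ from Lemma \ref{lem3}(ii). Divide $[0,T/2]$ into $K$ equal intervals, and let $e(t)$ interpolate the chain linearly. On the $m$th interval we have $\dot e=u_m\mathbf b_{ij}$ and $|e_i-e_j|<1$, where $\{i,j\}$, $i<j$, is the edge of the $m$th move.

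Fix $U>\max_m|u_m|$ and a large $M$. Define $c(t)$ by $c_k(0)=Mk$ for all $k$, and by $\dot c=-U\mathbf b_{ij}$ on the $m$th interval. There, $x^\pm=c\pm e$ solves (\ref{sys}) with the single nonzero weight
$$
a^\pm_{ij}(t)=\frac{U\mp u_m}{x^\pm_j(t)-x^\pm_i(t)} .
$$
The denominator is $M(j-i)$ plus a term bounded independently of $M$. So $0<a_{ij}^\pm\le A^\ast$ when $M$ is large.

At time $T/2$ the two trajectories coincide. On $[T/2,T]$ give both systems the weight $A^\ast$ on every edge of $\mathbf G$. Both sets of weights are admissible because $A^\ast T/2\ge\delta$. They have the same active edges, and the entries of $B_t\T(x^+-x^-)/2$ are at most $1$ in absolute value. Hence $\mathcal E_\infty^{\rm blind}(\mathbf G,v)\ge\lambda(N-1)/2$. Let $\lambda\to1$.

\medskip
\noindent{\it Proof of (ii).} Suppose that $\mathbf G$ has a Hamiltonian path starting at $v$, and number the nodes along it, with $v=1$. Give its edges the constant weight $A^\ast$ and all other edges weight zero. Let $e$ solve (\ref{sys}) with $e(0)=\pi$. The differences $g_k=e_k-e_{k+1}$ start at $1$ and satisfy
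$$
\dot g_k=A^\ast(g_{k-1}-2g_k+g_{k+1}),\qquad g_0=g_N=0 .
$$
By the maximum principle they remain in $[0,1]$. The pair $x^\pm=\pm e$ gives $\mathcal E_\infty^{\rm inf}(\mathbf G,v)\ge(N-1)/2$. The reverse inequality follows from (i).

Suppose now that there is no such path. Consider the informed estimator that returns the midpoint of the range of values $y_v(0)$ consistent with the data. Its error is at most the supremum of $e_v(0)$ over solutions $e(t)\in\one^\perp$ of (\ref{sys}) with $|e_i-e_j|\le1$ on the active edges. Fix such a solution. Renumber the nodes so that $e_1(0)\ge\dots\ge e_N(0)$, and put $g_k=e_k(0)-e_{k+1}(0)$.

For $1\le k<N$, let $t_k$ be the largest time such that no edge between $\{1,\dots,k\}$ and its complement is active on a subset of $[0,t_k]$ of positive measure. Connectivity gives $t_k<T$. By continuity of $e$, there is an edge $\{i,j\}$ of $\mathbf G$ with
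$$
i\le k<j,\qquad e_i(t_k)-e_j(t_k)\le1 .
$$
Until time $t_k$ the two groups evolve separately, with doubly stochastic transition matrices. Thus $e_i(t_k)\ge e_k(0)$ and $e_j(t_k)\le e_{k+1}(0)$, so $g_k\le1$.

We claim that if $i\ne k$, then $e_i(t_k)\ge\mu:=e_k(0)+g_{k-1}/2$. On $[0,t_k]$, both the smallest value in the upper group and the sum of its two smallest values are non-decreasing. That sum is initially $2\mu$, so at most one node of the group is below $\mu$ at any time. If $e_i(t_k)<\mu$, then exactly one node is below $\mu$ at every earlier time. By continuity it is always the same node. At time $0$ it can only be node $k$, which proves the claim.

So $i\ne k$ implies $g_k+g_{k-1}/2\le1$. Symmetrically, $j\ne k+1$ implies $g_k+g_{k+1}/2\le1$. Since $e(0)\perp\one$, we also have
$$
e_1(0)=\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)g_k\le\frac{N-1}2 .
$$
If some $g_k\le2/3$, this formula gives $e_v(0)\le e_1(0)\le(N-1)/2-1/(3N)$. If all $g_k>2/3$, then $\{i,j\}=\{k,k+1\}$ for every $k$, so $1,\dots,N$ is a Hamiltonian path of $\mathbf G$. In that case $v\ne1$, and $e_v(0)\le(N-1)/2-2/3$. Both cases give the stated bound.

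\subsection{Proof of Theorem \ref{thm3}}

\noindent{\it Upper bounds.} The zero estimator has error at most $R$. Apply Theorem \ref{thm1} with $\epsilon=0$, $F=A^\ast R$, $\tau=\delta/A^\ast$ and the stated $\kappa$. This gives
$$
\|\hat y_\kappa-y(0)\|_\infty\le\frac{NF}{2\kappa}+\eta\sqrt{\frac{4N}\tau}+\eta\sqrt{32N\kappa}
\le2\eta\sqrt{NA^\ast/\delta}+7\big(N^2A^\ast R\eta^2\big)^{1/3}.
$$

For known weights, let $e(t)\in\one^\perp$ be any solution of (\ref{sys}). Lemma \ref{lem2} applies with $q=e$ and $u_{ij}=-a_{ij}(e_j-e_i)$, and in this case $Y\le A^\ast X$. Hence
\begin{align}\label{gram}
\|e(0)\|_\infty^2\le NA^\ast\Big(\frac4\delta+32\Big)\int_0^T\|B_t\T e\|^2dt .
\end{align}
Let $\tilde y(t)\in\one^\perp$ be the solution of (\ref{sys}) that minimizes $\int_0^T\|z-B_t\T\tilde y\|^2dt$. By (\ref{gram}) it is unique, and it depends linearly on $z$. The signal $B_t\T(\tilde y-y)$ is an orthogonal projection of $n$ in $L^2$, so its energy is at most $\eta^2$. Applying (\ref{gram}) to $\tilde y-y$ gives the upper bound in (\ref{informed}).

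\medskip
\noindent{\it The blind lower bound.} We use the path $1,\dots,N$ in two phases, each of length $2\delta/A^\ast\le T/2$. In the first phase the edges $\{k,k+1\}$ with $k$ odd are active. In the second phase those with $k$ even are active. No edge is active afterwards. Let $0<d\le R/(8N)$, and set
$$
x^\pm(0)=c\pm d\pi,\qquad c_k=\frac R4\big((k-1)\bmod4\big).
$$
Since $|d\pi_k|\le R/16$, we have $\osc x^\pm(0)\le R$.

At the start of each phase, the difference across each active edge has the same sign in both systems and is at least $R/8$ in absolute value. In the first phase this is clear, because the differences are $R/4\mp d$. During that phase, the nodes with $c_k\in\{0,R/4\}$ stay in $[-R/16,5R/16]$, and the other nodes stay in $[7R/16,13R/16]$. Every even edge joins these two classes, which proves the assertion for the second phase.

Consider an active edge $\{k,k+1\}$, and let $D\ge D'\ge R/8$ be the absolute differences across it in the two systems at the start of its phase. The system with difference $D'$ uses the weight $A^\ast/2$. The other system uses $A^\ast$ until the two differences agree, and $A^\ast/2$ for the rest of the phase. Each edge of the path receives integrated weight at least $\delta$, so both systems are admissible.

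Put $e=(x^+-x^-)/2$. With $t$ measured from the start of the phase,
$$
2|e_k-e_{k+1}|=\exp(-A^\ast t)\big(D\exp(-A^\ast t)-D'\big)_+ .
$$
This function is non-increasing, and it vanishes once $t\ge8(D-D')/(A^\ast R)$, because $\ln(D/D')\le(D-D')/D'$.

In the first phase $D-D'=2d$. The sum $e_k+e_{k+1}$ is conserved and the difference $e_k-e_{k+1}$ stays in $[0,d]$, so each $e_k$ changes by at most $d/2$. Hence $D-D'\le4d$ in the second phase. In both phases, therefore, $|e_k-e_{k+1}|\le2d$ on each active edge, and this difference is nonzero for a time of at most $\min\{2\delta/A^\ast,\,32d/(A^\ast R)\}$. It follows that
$$
\int_0^T\|B_t\T e\|^2dt\le\min\Big\{\frac{8N\delta d^2}{A^\ast},\ \frac{128Nd^3}{A^\ast R}\Big\}.
$$
The right side is at most $\eta^2$ if we choose
$$
d=\min\bigg\{\frac R{8N},\ \max\Big\{\eta\sqrt{\frac{A^\ast}{8N\delta}},\ \Big(\frac{A^\ast R\eta^2}{128N}\Big)^{1/3}\Big\}\bigg\}.
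$$
By the two-point observation, $\mathcal E_2^{\rm blind}\ge d\pi_1\ge Nd/4$. This is the lower bound in (\ref{blind}).

\medskip
\noindent{\it The informed lower bound.} Use the same initial states and phases, but give both systems the weight $A^\ast/2$ on every active edge. On each active edge, $|e_k-e_{k+1}|$ again starts from at most $2d$, and it now decays like $\exp(-A^\ast t)$. Thus
$$
\int_0^T\|B_t\T e\|^2dt\le\frac{Nd^2}{A^\ast}\min\{8\delta,2\}.
$$
Choose the largest $d\le R/(8N)$ for which the right side is at most $\eta^2$. Then $\mathcal E_2^{\rm inf}\ge Nd/4$, which is the lower bound in (\ref{informed}).

\subsection{Proof of Theorem \ref{thm4}}

Coordinate $v$ of $\hat y_\kappa$ has the form $\int_0^Tk_v(t)\T z(t)\,dt$, where the deterministic kernel $k_v$ vanishes on inactive edges. Use $\int_0^Tk_v\T dZ$ as the estimator. Theorem \ref{thm1} with $n=0$ bounds its bias by $NF/(2\kappa)$. Theorem \ref{thm1} with $x\equiv0$, $F=\epsilon=0$ and arbitrary $n$ gives
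$$
\|k_v\|_{L^2}\le\sqrt{N(4/\tau+32\kappa)} .
$$
The standard deviation of the estimator is $\sigma\|k_v\|_{L^2}$. So the blind upper bound is the one in Theorem \ref{thm3} with $\eta=\sigma$. The same argument applies to the linear informed estimator $\tilde y(0)$, which is unbiased.

For the lower bounds, take the pairs $x^\pm$ from the proof of Theorem \ref{thm3} with $\eta=\sigma$. The drifts of the two observation processes differ by $2B_t\T e$, whose $L^2$ norm is at most $2\sigma$. The total variation distance between the two Gaussian laws is therefore at most that between $\mathcal N(0,1)$ and $\mathcal N(2,1)$, which is less than $0.7$. Under one of the two laws, any estimator errs at node $1$ by at least $d\pi_1$ with probability at least $0.15$. This proves the lower bounds.

\subsection{Proof of Theorem \ref{thm5}}

In case (a), the system has the form (\ref{flow}) with $f_{ij}=-a_{ij}\gamma(x_j-x_i)$. In case (b), balance gives $\dot x_i=\sum_j(a_{ij}x_j-a_{ji}x_i)$, so (\ref{flow}) holds with $f_{ij}=a_{ji}x_i-a_{ij}x_j$. In both cases the flows vanish on inactive edges and are bounded on $[0,T]$. Theorem \ref{thm1} then gives (\ref{perm}).

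For the last assertion, take $N=3$, $T=2$, $x_1(0)=0$ and $x_2(0)=1$. On $[0,1)$ only the edge $\{1,2\}$ is active, with $(a_{12},a_{21})=(1,2)$ in one system and $(2,1)$ in the other. Both systems produce the signal $x_2-x_1=\exp(-3t)$, but their values of $x_2(1)$ differ. In each system choose $x_3(0)=x_2(1)+1$. On $[1,2]$ let only $\{2,3\}$ be active, with $a_{23}=a_{32}=1$. The active edges and their signals agree throughout. The values of $x_3(0)-x_2(0)$ do not, so the two vectors $y(0)$ are different.

\section{Conclusions}

For undirected consensus networks with bounded weights and joint connectivity, the active edges and their signals determine the initial state up to its average. The reconstruction is stable under arbitrarily fast switching. Under the Window Assumption we found the exact blind minimax error for noise of bounded amplitude, and the blind and informed minimax errors up to absolute constants for noise of bounded energy and for white noise.

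When no Hamiltonian path starts at $v$, we showed that $\mathcal E_\infty^{\rm inf}(\mathbf G,v)$ is smaller than the blind value, but we did not compute it. We do not know whether it is of order $N\epsilon$ for every connected graph.

\end{document}
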